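# A Short Proof of the Null Limit for the Song–Zhao Heterogeneity Test in Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Zhao (2026a) test for unobserved treatment effect heterogeneity at a regression discontinuity cutoff using the characteristic function of an imputed outcome. Their main theorem gives a Gaussian limit for the test process under the null. We prove it by one argument that covers the local constant and local linear estimators in every bandwidth regime. A Taylor bound that stays valid when the estimated denominator vanishes reduces the estimation effect to a single second-order $U$-statistic. A Hilbert norm that dominates the supremum norm then turns the remaining uniform estimates into variance calculations. We state the regularity conditions that the original proof uses implicitly, and we account for the boundary of the covariate support.

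## 1 Introduction

If observed covariates explain all variation in treatment effects, then adding the conditional effect to each untreated outcome removes the jump in the outcome distribution at a regression discontinuity (RD) cutoff. Song and Zhao (2026a), henceforth SZ, build a test on this fact. The test rests on their Theorem 1, which gives the null limit of a process computed from nonparametrically imputed outcomes.

The difficulty is that the first-stage estimator is a random ratio placed inside an exponential. SZ expand both functions, separately for each of their two estimators. This produces dozens of second- and third-order $U$-processes, each controlled by a Hoeffding decomposition and a maximal inequality.

This paper replaces that analysis with three observations.

1. Both estimators apply a smooth, scale-invariant function $\Phi$ to a vector of leave-one-out kernel averages. They can therefore be treated together, and Euler's identity makes the linear term exactly centered.
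2. The composite $e^{\mathrm iw\Phi}$ is bounded even where $\Phi$ is singular, so its first-order Taylor remainder is quadratically bounded everywhere. One mean squared error then controls all nonlinear terms.
3. The summands are smooth in the frequency. A Sobolev norm therefore gives uniform negligibility and tightness from second moments.

The proof needs no entropy bound, maximal inequality, third-order $U$-statistic, or uniform convergence rate for the random first stage. Its only limit theorems are Lindeberg's central limit theorem and the standard facts on tightness and characteristic functions.

We obtain all three cases of the theorem, under a weaker bandwidth condition than that of SZ. We also state three regularity conditions that are missing from their list of assumptions, although their proof relies on them or on something stronger. They concern the density, local moments, and the edge of the covariate support, and Section 4 discusses each.

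Section 2 reviews earlier work, Section 3 defines the process, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Related Literature

The imputed outcome comes from Hsu, Huang and Xu (2023), who build on Lu and White (2014) and use uniform first-stage rates faster than $n^{-1/4}$. The exponential weighting follows Bierens (1982). SZ bound their $U$-processes with an inequality of Delgado and González Manteiga (2001).

The closest work besides SZ is its December revision (Song and Zhao, 2026b), which also proceeds by $U$-process methods. It introduces a separate covariate kernel and the bandwidth condition C1 below, and it adds smoothness, moment and nonsingularity assumptions. We have seen its main text up to Lemma 1 but not its appendix, so our comparison of proofs is with the September version.

Each tool used here is classical. Taylor expansion of a bounded function of sample means, with a crude bound away from the mean, goes back to Cramér (1946, Section 27.7). Newey (1994) treats first stages as smooth functions of vectors of kernel averages. The projection step is that of Hoeffding (1948), as used with bandwidth-dependent kernels by Powell, Stock and Stoker (1989). The equivalent kernel is standard (Fan and Gijbels, 1996), and Lemma A3 is the Sobolev embedding for mixed derivatives. Our contribution is to combine them into a short proof.

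## 3 Testing Framework

### 3.1 Model

The observations $Z_i=(Y_i,D_i,X_i,R_i)$ are i.i.d. They consist of an outcome, a binary treatment, covariates with support $\mathcal X\subset\mathbb R^d$, and a running variable with cutoff $0$. Let $f$ be the density of $(X,R)$. We write $u,z$ for covariate values and $t=(w,x)\in\mathbb R^{1+d}$ for frequencies.

Let $\mu(u,r)$ and $p(u,r)$ be the means of $Y$ and $D$ given $X=u$, $R=r$, and put $\Delta_g(u)=g(u,0^+)-g(u,0^-)$. The conditional effect and the imputed outcome are
$$\tau=\Delta_\mu/\Delta_p,\qquad W=Y+(1-D)\tau(X).$$

### 3.2 Hypothesis of interest

Define
$$\varphi(w|u,r)=\mathbb E[e^{\mathrm iwW}\mid X=u,R=r],\qquad \varphi_0(w|u,r)=\mathbb E[(1-D)e^{\mathrm iwW}\mid X=u,R=r].$$
The null hypothesis in SZ's Theorem 1 is
$$\mathbb H_0:\quad \varphi(w|u,0^+)=\varphi(w|u,0^-)\quad\text{for all }w,u.$$
Their structural Assumptions A2–A5 give $\mathbb H_0$ its causal meaning. The limit theorem does not need them.

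### 3.3 Test process

Let $K_h(r)=h^{-1}K(r/h)$, $L_{h_x}(u)=h_x^{-d}L(u/h_x)$, $\delta(r)=\mathbf 1(r\ge0)-\mathbf 1(r<0)$ and $\delta_i=\delta(R_i)$. The infeasible and feasible processes are
$$U_n(t)=\frac1n\sum_iF_i(t),\qquad F_i(t)=e^{\mathrm i(x'X_i+wW_i)}K_h(R_i)\delta_i,$$
$$\hat U_n(t)=\frac1n\sum_iF_i(t)\,e^{\mathrm iw(1-D_i)\{\hat\tau_i-\tau(X_i)\}}.$$
Here $\hat\tau_i$ is a leave-one-out estimator of $\tau(X_i)$. Both estimators of SZ have the form
$$\hat\tau_i=\Phi(\hat S_i),\qquad \hat S_i=\frac1{n-1}\sum_{j\ne i}\xi_j(X_i),\qquad \xi_j(u)=L_{h_x}(X_j-u)K_{h_r}(R_j)\,s(Y_j,D_j,R_j/h_r).$$

*Local constant.* Take $s(Y,D,v)=\delta(v)(Y,D)$ and $\Phi(s_1,s_2)=s_1/s_2$.

*Local linear.* Let $\mathbf r(v)=(1,|v|)'$ and $e_0=(1,0)'$. Using $|v|$ in place of $v$ does not change a fitted intercept. For each side $\pm$ of the cutoff, $s$ has blocks $(B_\pm,A_{Y\pm},A_{D\pm})$, equal to $(\mathbf r\mathbf r',\mathbf rY,\mathbf rD)$ when $v$ is on that side and to zero otherwise. Take
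$$\Phi=\frac{e_0'(B_+^{-1}A_{Y+}-B_-^{-1}A_{Y-})}{e_0'(B_+^{-1}A_{D+}-B_-^{-1}A_{D-})}.$$

In both cases $\Phi$ is smooth on the open set $\mathcal O$ where its formula makes sense, and $\Phi(\lambda s)=\Phi(s)$ there for $\lambda\ne0$. Outside $\mathcal O$, give $\Phi$ any real values, measurably. Write
$$S_n(u)=\mathbb E\xi_1(u),\qquad \beta_n(u)=\Phi(S_n(u))-\tau(u),$$
so that $\beta_n$ is the smoothing bias.

The estimator enters the results only through the following quantities, where $\Gamma=\int_0^\infty\mathbf r\mathbf r'K\,dv$.

| | $k$ | $K^*(v)$ | $m(u)$ |
|---|---|---|---|
| Local constant | $1$ | $K(v)$ | $0$ |
| Local linear | $2$ | $\frac12e_0'\Gamma^{-1}\mathbf r(v)K(v)$ | $\mu(u,0^\pm)-\tau(u)p(u,0^\pm)$ |

The last entry is the same for both signs, by the definition of $\tau$.

## 4 Asymptotic Theory

**Assumption C1 (Bandwidth).** $h,h_r,h_x\to0$, $nh\to\infty$, $h/h_r\to c\in[0,\infty)$, and
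$$\sqrt{nh}\,\Big(h+h_r^k+h_x^l+\frac1{nh_rh_x^d}\Big)\to0.$$

**Assumption C2 (Kernel).** $K$ and $L$ are square integrable, have compact support, and integrate to one. $K$ is nonnegative and symmetric. The moments of $L$ of orders $1,\dots,l-1$ vanish, where $l\ge2$.

**Assumption C3 (Bound).** $\mathcal X$ is compact and $\inf_{u\in\mathcal X}|f(u,0)\Delta_p(u)|>0$.

**Assumption C4 (Smoothness).** The density $f$ is continuous in $r$ at $0$. For some $r_0>0$, the following are bounded uniformly in $u\in\mathcal X$, $0<|r|<r_0$, and $w$ in compact sets:

- $f,\mu,p$ and their derivatives in $u$ up to order $l$;
- the first derivatives in $r$ of $f,\varphi,\varphi_0$;
- the first two derivatives in $r$ of $\mu,p$.

If $\mathcal X$ is not convex, smoothness in $u$ refers to extensions to a convex set containing it.

**Assumption C5 (Moment).** $Y^2$ is uniformly integrable under the conditional laws given $X=u$, $R=r$, for $u\in\mathcal X$ and $0<|r|<r_0$.

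For the last assumption, let $\lambda_n(u)=\int_{\mathcal X}L_{h_x}(z-u)\,dz$. Let $\partial_n$ be the set of $u\in\mathcal X$ whose window $u+h_x\operatorname{supp}L$ is not contained in $\mathcal X$.

**Assumption C6 (Boundary).** For large $n$, $\inf_{\mathcal X}|\lambda_n|\ge\lambda_0$ for some $\lambda_0\in(0,1]$. In addition, either

- (a) $l=2$ and $\partial_n$ has volume $O(h_x)$, or
- (b) $\sqrt{nh}\int_{\partial_n}|\beta_n|\to0$.

SZ take $L$ to be a product of copies of $K$. Their kernel is nonnegative and symmetric, which forces $l=2$. Their B1 and B1′ imply C1 with $k=1$ and $k=2$, respectively, because $nh_x^{2d}h_r^2\to\infty$ implies $\sqrt{nh}/(nh_rh_x^d)\to0$. Assumption C3 is their B3. Apart from the derivatives of $f$, C4 comes from their A1 and B4, with the bounds read as locally uniform in $w$.

The three conditions that SZ leave implicit are as follows.

1. *Smoothness of $f$.* Their Lemma S.A1 differentiates $\mu f$ and $pf$, and continuity alone does not suffice. For example, let $f(u,r)=1+\delta(r)|r|^\gamma$ on $[0,1]\times[-\frac12,\frac12]$. Then $\hat U_n(0,0)$ has mean of exact order $h^\gamma$ and standard deviation $O((nh)^{-1/2})$. The conclusion fails if $h=n^{-a}$ and $0<\gamma<(1-a)/(2a)$.
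2. *Local moments.* Their B5 states only $\mathbb EY^2<\infty$. Their envelope bounds use conditional moments near the cutoff, including the fourth for the term $C_{5n}$. Any bounded conditional moment of order above two implies C5.
3. *The boundary.* Their Lemma S.A1 applies an interior kernel expansion at every point of $\mathcal X$, which would give C6 in form (b). That expansion fails near the edge, where $f$ drops to zero, and (a) is a primitive substitute. With their kernel, C6 holds in form (a) for every box. It also holds for every convex body or Lipschitz domain if $K$ is bounded below near $0$.

The December revision adopts the first condition, a stronger form of the second, and a version of the lower bound on $|\lambda_n|$.

Fix a compact set $\Omega$ of frequencies and a cube $Q=[-T,T]^{1+d}\supset\Omega$. For functions on $Q$ with continuous mixed derivatives, define the inner-product norm
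$$\|g\|^2=\sum_{\nu\in\{0,1\}^{1+d}}\int_Q|\partial^\nu g|^2 .$$
Put $\kappa(w,u)=\{\varphi_0(w|u,0^+)-\varphi_0(w|u,0^-)\}/\Delta_p(u)$, and define two functions of $(W,X)$:
$$\zeta_1(t)=e^{\mathrm i(x'X+wW)},\qquad \zeta_2(t)=\mathrm iw\,e^{\mathrm ix'X}\kappa(w,X)\{W-\tau(X)-m(X)\}.$$
Let $G_j^0(t)$ be $\zeta_2(t)K^*_{h_r}(R)\delta(R)$ evaluated at $Z_j$. The first result describes the estimation effect and does not use $\mathbb H_0$.

**Lemma 1.** *Under C1–C6 there are i.i.d. mean-zero random functions $G_j$, each depending only on $n$ and $Z_j$, such that*

1. $\sup_Q|\hat U_n-U_n-n^{-1}\sum_jG_j|=o_p((nh)^{-1/2})$;
2. $\mathbb E\|G_1\|^2=O(1/h_r)$;
3. $\mathbb E|G_1(t)-G_1^0(t)|^2=o(1/h_r)$ *for each $t\in Q$.*

### 4.1 Limit under the null

Under $\mathbb H_0$, the law of $W$ given $X=u$, $R=r$ has a single limit as $r\to0$ (see Section A.4). Conditioning on $R=0$ refers to that limit.

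**Theorem 1.** *Suppose C1–C6 and $\mathbb H_0$ hold. For either estimator, $\sqrt{nh}\,\hat U_n$ converges weakly, in the supremum norm on $\Omega$, to a continuous centered Gaussian process $U_\infty$. This process extends to $Q$ with $U_\infty(-t)=\overline{U_\infty(t)}$, and*
$$\mathbb E\big[U_\infty(t_1)\overline{U_\infty(t_2)}\big]=\sum_{a,b=1}^2\omega_{ab}\int_{\mathcal X}\mathbb E\big[\zeta_a(t_1)\overline{\zeta_b(t_2)}\,\big|\,X=u,R=0\big]f(u,0)\,du, \tag{1}$$
*where*
$$\omega_{11}=\int K^2,\qquad \omega_{12}=\omega_{21}=c\int K(v)K^*(cv)\,dv,\qquad \omega_{22}=c\int (K^*)^2 .$$
*In particular, if $h=o(h_r)$, both estimators give the covariance*
$$\mathcal K_0(t_1,t_2)=\Big(\int K^2\Big)\int_{\mathcal X}e^{\mathrm i(x_1-x_2)'u}\varphi(w_1-w_2|u,0)f(u,0)\,du.$$

The local constant case, the local linear case, and the last statement are parts (i), (ii) and (iii) of SZ's Theorem 1. The null limit of their Kolmogorov–Smirnov statistic follows by continuous mapping.

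**Remark 1.** The September assumptions allow only $c=0$ when $d\ge1$. Indeed, $nh^3\to0$ and $nhh_x^4\to0$ give $nh^2h_x^2\to0$. Together with $nh_x^{2d}h_r^2\to\infty$, this forces $h/h_r\to0$. Assumption C1 does allow $c>0$, for example with $d=1$, $h=h_r=n^{-2/5}$ and $h_x=n^{-1/5}$.

**Remark 2.** For the local constant estimator, (1) is SZ's $\mathcal K_1$, since $W-\tau(X)=Y-D\tau(X)$. For the local linear estimator, (1) agrees with their $\mathcal K_2$ when $c=0$. When $c>0$, their printed formula needs a correction, because it replaces the regressor $(1,R/h_r)'$ by $(1,0)'$ although $R/h_r$ does not shrink. For the uniform kernel, $K^*(v)=2-3|v|$ on $[-1,1]$ and $\omega_{22}=2c$, whereas the printed formula gives $8c$.

### 4.2 Higher-order covariate kernels

Theorem 1 covers signed kernels of order $l>2$ through C6(b). The next result, which the proof of Theorem 1 does not use, shows that some such condition is necessary.

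**Proposition 1.** *There is a design with $\mathcal X=[0,1]$ and $l=4$ that satisfies $\mathbb H_0$, C1–C5 and $\lambda_n\ge\frac12$, for which the local constant process has $\sqrt{nh}\,|\hat U_n(1,0)|\to\infty$ in probability.*

This design also meets the assumptions listed for Lemma 1 of the December revision, so a boundary condition is needed there too.

## 5 Conclusion

The null limit of the Song–Zhao process follows from one Taylor bound, one projection, and a central limit theorem. The choice of first-stage estimator affects only a deterministic calculation of a bias and a gradient. We have not treated SZ's results on power and the bootstrap.

## Appendix

### A.1 Notations

Throughout, $n$ is large. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$, $u\in\mathcal X$ or $t\in Q$. By C3 and C4, $f(u,0)$ and $|\Delta_p(u)|$ are bounded away from zero, and $\tau,m,\kappa$ are bounded.

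Put $s_j=s(Y_j,D_j,R_j/h_r)$ and $a_i(t)=\mathrm iw(1-D_i)F_i(t)$. We have $|s_j|\lesssim1+|Y_j|$ whenever $K_{h_r}(R_j)\ne0$. Since $\|\cdot\|$ involves at most one derivative in $w$, and $X$ is bounded,
$$\|F_i\|+\|a_i\|\lesssim(1+|Y_i|)K_h(R_i).$$
The density and the conditional second moment of $Y$ are bounded near the cutoff. A change of variables therefore gives
$$\mathbb E\|F_1\|^2+\mathbb E\|a_1\|^2\lesssim\frac1h,\qquad \mathbb E|\xi_1(u)|^2\lesssim\frac1{h_rh_x^d}. \tag{2}$$

### A.2 Preliminary results

The three lemmas in this section are deterministic. The first two use C1–C4 and the lower bound on $|\lambda_n|$.

Because $s$ is affine in $(Y,D)$,
$$S_n(u)=\int_{\mathcal X}L_{h_x}(z-u)\bar S_n(z)\,dz,\qquad \bar S_n(z)=\int K(v)\,s\big(\mu(z,h_rv),p(z,h_rv),v\big)f(z,h_rv)\,dv.$$
By C4, $\bar S_n$ has uniformly bounded derivatives up to order $l$, and $\bar S_n=S+O(h_r)$ for a continuous function $S$. In the local constant case,
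$$S(z)=\tfrac12f(z,0)\big(\Delta_\mu(z),\Delta_p(z)\big).$$
In the local linear case, the blocks of $S(z)$ are
$$f(z,0)\big(\Gamma,\ \mu(z,0^\pm)\Gamma e_0,\ p(z,0^\pm)\Gamma e_0\big),$$
and $\Gamma$ is positive definite by C2. In both cases $S(z)\in\mathcal O$ and $\Phi(S(z))=\tau(z)$.

**Lemma A1.**

*(i) $S_n=\lambda_nS+o(1)$ uniformly. For some $\varepsilon>0$, the ball of radius $\varepsilon$ about $S_n(u)$ lies in $\mathcal O$, and the first two derivatives of $\Phi$ are bounded on it, uniformly in $n$ and $u$.*

*(ii) $|\beta_n|\lesssim h_r^k+h_x^l$ off $\partial_n$, and $|\beta_n|\lesssim h_r^k+h_x$ on $\partial_n$.*

*(iii) For all $z\in\mathcal X$ and all $(Y,D,v)$,*
$$K(v)\,\nabla\Phi(S(z))'s(Y,D,v)=\frac{2\,\delta(v)K^*(v)\{Y-D\tau(z)-m(z)\}}{f(z,0)\Delta_p(z)}.$$

*Proof.* Taylor's formula in $z$ gives
$$S_n(u)=\lambda_n(u)\bar S_n(u)+O(h_x). \tag{3}$$
Off $\partial_n$ we have $\lambda_n=1$, and the vanishing moments of $L$ improve the error to $O(h_x^l)$. In particular $S_n=\lambda_nS+o(1)$.

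The points $\lambda_n(u)S(u)$ belong to the compact set
$$\Big\{\lambda S(z):z\in\mathcal X,\ \lambda_0\le|\lambda|\le\textstyle\int|L|\Big\}\subset\mathcal O .$$
Choose $\varepsilon$ so that the closed $2\varepsilon$-neighborhood of this set lies in $\mathcal O$. This proves (i).

By (i), (3) and scale invariance, $\Phi(S_n)-\Phi(\bar S_n)$ is $O(h_x)$ on $\partial_n$ and $O(h_x^l)$ elsewhere. For (ii) it remains to show $\Phi(\bar S_n)=\tau+O(h_r^k)$. When $k=1$, this follows from $\bar S_n=S+O(h_r)$.

In the local linear case, on each side of the cutoff,
$$\mu(u,h_rv)=\mathbf r(v)'\theta_\pm+O(h_r^2),\qquad e_0'\theta_\pm=\mu(u,0^\pm),$$
for a vector $\theta_\pm$ that does not depend on $v$. The blocks of $\bar S_n(u)$ thus satisfy $A_{Y\pm}=B_\pm\theta_\pm+O(h_r^2)$, with $B_\pm^{-1}$ bounded. Hence $e_0'B_\pm^{-1}A_{Y\pm}=\mu(u,0^\pm)+O(h_r^2)$. The same holds for $p$, and (ii) follows.

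For the local constant estimator, (iii) is the quotient rule. For the local linear estimator, the derivative of $e_0'B_\pm^{-1}A_{Y\pm}$ at $S(z)$ in the direction $(\mathbf r\mathbf r',\mathbf rY)$ is
$$e_0'B_\pm^{-1}\mathbf r\,\big(Y-\mathbf r'B_\pm^{-1}A_{Y\pm}\big)=\frac{e_0'\Gamma^{-1}\mathbf r\,\{Y-\mu(z,0^\pm)\}}{f(z,0)} .$$
The same formula holds with $(D,p)$ in place of $(Y,\mu)$, and the quotient rule again gives (iii). ∎

Differentiating $\Phi(\lambda s)=\Phi(s)$ at $\lambda=1$ gives Euler's identity,
$$\nabla\Phi(S_n(u))'S_n(u)=0. \tag{4}$$

**Lemma A2.** *For $|w|\le T$, $u\in\mathcal X$ and every vector $s$, whether or not $s\in\mathcal O$,*
$$\Big|e^{\mathrm iw\{\Phi(s)-\tau(u)\}}-1-\mathrm iw\beta_n(u)-\mathrm iw\nabla\Phi(S_n(u))'s\Big|\lesssim\beta_n(u)^2+|s-S_n(u)|^2 .$$

*Proof.* Put $e=s-S_n(u)$ and $y=\Phi(s)-\tau(u)$. By (4), the last term on the left equals $\mathrm iw\nabla\Phi(S_n(u))'e$.

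If $|e|<\varepsilon$, then Lemma A1(i) gives $y=\beta_n(u)+\nabla\Phi(S_n(u))'e+O(|e|^2)$. The claim follows from $|e^{\mathrm iwy}-1-\mathrm iwy|\le w^2y^2/2$.

If $|e|\ge\varepsilon$, the exponential still has modulus one. The left side is then $\lesssim1+|e|\lesssim|e|^2$. ∎

**Lemma A3.** *We have $\sup_Q|g|\lesssim\|g\|$, and each set $\{g:\|g\|\le M\}$ is relatively compact in $C(Q)$.*

*Proof.* For a $C^1$ function $\phi$ on $[-T,T]$, the Cauchy–Schwarz inequality gives
$$|\phi(y)-\phi(y')|^2\le|y-y'|\int|\phi'|^2,\qquad\text{and hence}\qquad|\phi(y)|^2\lesssim\int\big(|\phi|^2+|\phi'|^2\big).$$
Applying the second inequality to each coordinate in turn gives $|g(t)|^2\lesssim\|g\|^2$.

Now let $t,t'$ differ in one coordinate. Apply the first inequality to that coordinate and the second to all the others. This gives $|g(t)-g(t')|^2\lesssim|t-t'|\,\|g\|^2$. The Arzelà–Ascoli theorem finishes the proof. ∎

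### A.3 Proof of Lemma 1

**Step 1: Linearization.** Put $\psi_j(u)=\nabla\Phi(S_n(u))'\xi_j(u)$. By (4) and (2),
$$\mathbb E\psi_j(u)=0,\qquad \mathbb E\psi_j(u)^2\lesssim\frac1{h_rh_x^d}.$$
Apply Lemma A2 with $s=\hat S_i$ and $u=X_i$ to each observation with $D_i=0$. This gives
$$\hat U_n-U_n=\frac1{n(n-1)}\sum_{i\ne j}a_i\psi_j(X_i)+\frac1n\sum_ia_i\beta_n(X_i)+\rho_n, \tag{5}$$
where
$$\sup_Q|\rho_n|\lesssim\frac1n\sum_iK_h(R_i)\big\{\beta_n(X_i)^2+|\hat S_i-S_n(X_i)|^2\big\}.$$
Given $Z_i$, the vector $\hat S_i$ is an average of $n-1$ i.i.d. vectors with mean $S_n(X_i)$. By (2), therefore,
$$\mathbb E\sup_Q|\rho_n|\lesssim\int_{\mathcal X}\beta_n^2+\frac1{nh_rh_x^d}. \tag{6}$$

The expected supremum of the middle term in (5) is $\lesssim\int_{\mathcal X}|\beta_n|$. Under C6(a), Lemma A1(ii) gives $\int_{\mathcal X}|\beta_n|\lesssim h_r^k+h_x^2$. Under C6(b), it gives $\int_{\mathcal X}|\beta_n|\lesssim h_r^k+h_x^l+o((nh)^{-1/2})$. Since $\beta_n$ is bounded, C1 shows that the last two terms of (5) are uniformly $o_p((nh)^{-1/2})$.

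**Step 2: Projection.** For $i\ne j$, define
$$G_j=\mathbb E[a_i\psi_j(X_i)\mid Z_j],\qquad H_{ij}=a_i\psi_j(X_i)-G_j .$$
Derivatives in $t$ commute with this expectation by dominated convergence. Since $\mathbb E\psi_j(u)=0$ for every $u$, we have $\mathbb EG_j=0$ and
$$\mathbb E[H_{ij}\mid Z_i]=\mathbb E[H_{ij}\mid Z_j]=0 .$$
It follows that $\mathbb E\langle H_{ij},H_{i'j'}\rangle=0$ unless $\{i,j\}=\{i',j'\}$, as one sees by first integrating out an index that appears only once. Conditioning on $Z_1$ and using (2),
$$nh\,\mathbb E\Big\|\frac1{n(n-1)}\sum_{i\ne j}H_{ij}\Big\|^2\le\frac{2h}{n-1}\,\mathbb E\|a_1\psi_2(X_1)\|^2\lesssim\frac1{nh_rh_x^d}\to0 .$$
By Lemma A3, the double sum in (5) equals $n^{-1}\sum_jG_j+o_p((nh)^{-1/2})$ uniformly on $Q$. This proves part 1.

**Step 3: The projected term.** Let $f_X$ be the density of $X$, and put
$$q_n(t,u)=f_X(u)\,\mathbb E[a_1(t)\mid X_1=u]=\mathrm iw\,e^{\mathrm ix'u}\int\varphi_0(w|u,r)f(u,r)K_h(r)\delta(r)\,dr .$$
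Writing out the conditional expectation gives
$$G_j(t)=K_{h_r}(R_j)\,J_n(t,X_j)'s_j,\qquad J_n(t,z)=\int_{\mathcal X}L_{h_x}(z-u)\,q_n(t,u)\nabla\Phi(S_n(u))\,du .$$
The bound on $\|a_1\|$ gives $\|q_n(\cdot,u)\|\lesssim1$, and $\nabla\Phi(S_n)$ is bounded. Hence $\|G_j\|\lesssim(1+|Y_j|)K_{h_r}(R_j)$, which proves part 2.

Now fix $t$. By C4, uniformly in $u$,
$$q_n(t,u)\to q(t,u)=\tfrac12\,\mathrm iw\,e^{\mathrm ix'u}f(u,0)\Delta_p(u)\kappa(w,u).$$
Convolution with $L_{h_x}$, or with its reflection, is uniformly bounded on $L^2(\mathbb R^d)$ and converges strongly to the identity. Applied to $\mathbf 1_{\mathcal X}$, this gives $\lambda_n\to1$ in measure on $\mathcal X$. By Lemma A1(i), $\nabla\Phi(S_n)\to\nabla\Phi(S)$ boundedly in measure. A second application then gives
$$J_n(t,\cdot)\to J(t,\cdot):=q(t,\cdot)\nabla\Phi(S(\cdot))\quad\text{in }L^2(\mathcal X).$$
Lemma A1(iii) and $Y-D\tau(X)=W-\tau(X)$ show that $K_{h_r}(R_j)J(t,X_j)'s_j=G_j^0(t)$. Consequently
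$$h_r\,\mathbb E|G_1(t)-G_1^0(t)|^2\lesssim\int_{\mathcal X}|J_n(t,z)-J(t,z)|^2\,dz\to0,$$
which is part 3. ∎

### A.4 Proof of Theorem 1

**Centering.** By $\mathbb H_0$ and C4, the product $\varphi(w|u,r)f(u,r)$ differs by $O(|r|)$ from a limit that is the same on both sides of the cutoff. Since $\int K_h(r)\delta(r)\,dr=0$, it follows that $\sup_Q|\mathbb EF_1|\lesssim h$. By C1 and part 1 of Lemma 1, uniformly on $Q$,
$$\sqrt{nh}\,\hat U_n=V_n+o_p(1),\qquad V_n=\sqrt{h/n}\,\sum_j(F_j-\mathbb EF_j+G_j).$$

**Tightness.** The summands are independent and centered. By (2) and part 2 of Lemma 1,
$$\mathbb E\|V_n\|^2\lesssim1+h/h_r\lesssim1 .$$
Markov's inequality and Lemma A3 show that $V_n$ is tight in $C(Q)$.

**Covariances.** Put $T_j=F_j+G_j^0$. By part 3 of Lemma 1, for each $t$,
$$V_n(t)-\sqrt{h/n}\,\sum_j\{T_j(t)-\mathbb ET_j(t)\}\to0\quad\text{in mean square}.$$
Because $|K^*|\lesssim K$,
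$$|T_j(t)|\lesssim(1+|Y_j|)\{K_h(R_j)+K_{h_r}(R_j)\}. \tag{7}$$
In particular $\mathbb ET_j(t)=O(1)$, so centering affects neither the limiting covariance nor Lindeberg's condition.

With $K^{(1)}=K_h$ and $K^{(2)}=K^*_{h_r}$, we have
$$h\,\mathbb E\big[T_1(t_1)\overline{T_1(t_2)}\big]=\sum_{a,b=1}^2\int M_{ab}(r)\,hK^{(a)}(r)K^{(b)}(r)\,dr,$$
where
$$M_{ab}(r)=\int_{\mathcal X}\mathbb E\big[\zeta_a(t_1)\overline{\zeta_b(t_2)}\,\big|\,X=u,R=r\big]f(u,r)\,du .$$

Fix $u$. By C5, the conditional laws of $W$ are tight and have uniformly integrable squares. By $\mathbb H_0$, their characteristic functions converge to a single limit as $r\to0$. These laws therefore converge weakly, and so do their expectations of continuous functions of at most quadratic growth. Dominated convergence in $u$ gives $M_{ab}(r)\to M_{ab}(0)$.

The weights $hK^{(a)}K^{(b)}$ have supports shrinking to $0$. Their $L^1$ norms are bounded, by the Cauchy–Schwarz inequality. With $c_n=h/h_r$, their integrals are
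$$\int K^2,\qquad c_n\int K(v)K^*(c_nv)\,dv,\qquad c_n\int(K^*)^2 .$$
These converge to $\omega_{11},\omega_{12},\omega_{22}$. For the middle one, use continuity of dilations in $L^2$ if $c>0$, and the Cauchy–Schwarz bound $O(\sqrt{c_n})$ if $c=0$. The covariances thus converge to (1). Since $\overline{T_j(t)}=T_j(-t)$ and $Q=-Q$, the covariances of the real and imaginary parts converge as well.

**Lindeberg's condition.** By (7), it suffices to check the condition for $\chi=\sqrt{h/n}\,(1+|Y|)K_b(R)$ with $b\in\{h,h_r\}$. Let
$$\vartheta(M)=\sup_{u,r}\mathbb E\big[(1+|Y|)^2\mathbf 1(1+|Y|>M)\,\big|\,X=u,R=r\big],$$
with the supremum over the range in C5. This function is bounded and tends to $0$ as $M\to\infty$. For each $\epsilon>0$, substituting $R=bv$ gives
$$n\,\mathbb E[\chi^2\mathbf 1(\chi>\epsilon)]\lesssim\frac hb\int_{K>0}K(v)^2\,\vartheta\!\left(\frac{\epsilon\sqrt{nh}}{(h/b)K(v)}\right)dv .$$
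The right side tends to $0$ by dominated convergence, because $h/b$ is bounded and $nh\to\infty$.

Lindeberg's theorem and the Cramér–Wold device now give Gaussian finite-dimensional limits. Together with tightness, this proves weak convergence in $C(Q)$, and hence on $\Omega$. When $c=0$, only the term with $a=b=1$ remains in (1), and it equals $\mathcal K_0$. ∎

### A.5 Proof of Proposition 1

Let $X\sim U[0,1]$, $R\sim U[-\frac12,\frac12]$ and $N\sim N(0,1)$ be independent. Set $D=\mathbf 1(R\ge0)$ and $Y=DX+N$. Then $\tau(u)=u$ and $W=X+N$, so $\mathbb H_0$ holds.

Take $K$ uniform, $h=h_r=n^{-7/20}$ and $h_x=n^{-1/8}$. Let $L=7/12$ for $|v|\le1$, $L=-1/12$ for $1<|v|\le2$, and $L=0$ otherwise. This kernel has order four, and C1–C5 hold. Moreover,
$$\sqrt{nh}\,h_x^2\to\infty,\qquad\sqrt{nh}\,h_x^3\to0 .$$

Put $m_j(y)=\int_{-\infty}^yv^jL(v)\,dv$. For $0\le y\le2$,
$$\beta_n(1-h_xy)=-\beta_n(h_xy)=h_x\,m_1(y)/m_0(y),$$
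and $\lambda_n=m_0(y)\ge\frac12$ at these points. Elsewhere $\beta_n=0$ and $\lambda_n=1$. Explicitly,
$$(m_0,m_1)=\Big(\tfrac{6+7y}{12},\tfrac{7y^2-4}{24}\Big)\ \text{on }[0,1],\qquad (m_0,m_1)=\Big(\tfrac{14-y}{12},\tfrac{4-y^2}{24}\Big)\ \text{on }[1,2].$$
We have $\int_0^2m_1=0$. Both $m_1$ and $m_0-m_0(y_0)$ are negative on $[0,y_0)$ and positive on $(y_0,2)$, where $y_0=2/\sqrt7$. Hence
$$I:=\int_0^2\frac{m_1}{m_0}=\int_0^2m_1\Big(\frac1{m_0}-\frac1{m_0(y_0)}\Big)<0 .$$

Since $\int\beta_n^2\lesssim h_x^3$, the bound (6) is still $o((nh)^{-1/2})$. The preceding proofs therefore show that $\hat U_n$, less the middle term of (5), is $O_p((nh)^{-1/2})$. At $t=(1,0)$, that term has variance $o(1/(nh))$. Its mean is
$$\int_0^1q_n(t,u)\beta_n(u)\,du=-\frac{\mathrm i}2\int_0^1e^{\mathrm iu-1/2}\beta_n(u)\,du=-\frac{\mathrm i}2e^{-1/2}(e^{\mathrm i}-1)\,I\,h_x^2\,\{1+o(1)\}.$$
Multiplied by $\sqrt{nh}$, this diverges. ∎
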